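# Monotone matrices of polylogarithmic bandwidth can require nearly dense M-matrix realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the Noda iteration for a sparse monotone matrix $A$ can always be rewritten as an iteration for a larger sparse M-matrix. Such a reduction is provided by a representation $A^{-1}=PL^{-1}Q$, where $L$ is a nonsingular M-matrix of any order and $P,Q\ge0$. We prove that, for every large $n$, there is an irreducible, symmetric positive definite, monotone matrix of order $n$ and bandwidth $O(\log^4n)$ for which every such representation has $\Omega(n^2/\log^4n)$ nonzeros. For a prescribed $\tau>0$, the matrix can be chosen so that the bound also holds for all inner matrices $\lambda A-I$ with $\lambda\ge(1+\tau)\rho(A^{-1})$. In the other direction, $23n$ nonzeros suffice for every pentadiagonal monotone matrix, and $O(b^2n^{2-1/b}\log n)$ suffice for bandwidth $b\ge3$. The construction also gives non-negative $m\times m$ matrices of rank $O(\log^4m)$ and non-negative rank $\Omega(m/\log^2m)$.

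## 1. Introduction

A real square matrix $A$ is monotone if it has a non-negative inverse. The best understood monotone matrices are the nonsingular M-matrices. Their smallest eigenpair can be computed by the Noda iteration [18], which preserves positivity and converges quadratically [7], or by its inexact versions [11]. There are also nearly linear time algorithms for M-matrices [1], and algorithms of high relative accuracy in the diagonally dominant case [2].

These methods use the representation of an M-matrix as $\sigma I-B$ with a sparse $B\ge0$. For a general monotone matrix, the relevant non-negative matrix is $A^{-1}$, which is dense and not available. Liu [15] extended the inexact Noda iteration to this case. He replaced the update of the shift, which involves $A^{-1}$, by a relaxed update.

The monotone matrices discussed in [15] are products of M-matrices, a quadratic finite element matrix, and the augmented matrix of an M-matrix. Matrices of these kinds can typically be turned into sparse M-matrices by introducing more unknowns (Section 6). This raises a question that we have not found in the literature: *can every sparse monotone matrix be turned into a sparse M-matrix in this way?* If so, the monotone eigenvalue problem would be a special case of the M-matrix problem.

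In this paper, we show that the answer is no. We measure such a reduction by the least number $s(A^{-1})$ of nonzeros in a representation $A^{-1}=PL^{-1}Q$ as above. Writing out the inverse gives $s(A^{-1})\le n^2+2n$. Our main theorem shows that this trivial bound is optimal up to a factor $O(\log^4n)$, even for symmetric positive definite matrices of bandwidth $O(\log^4n)$. For these matrices, every convergent positivity preserving splitting has nearly quadratic size. We also prove upper bounds. They show that a lower bound of the form $n^2/\log^Kn$ requires bandwidth at least $c_K\log n/\log\log n$.

The closest earlier work lies outside numerical linear algebra. Our representations resemble the positive realizations of systems theory [5] and, when $L$ is triangular, are monotone linear circuits. Find et al. [8] constructed matrices that have circuits of size $O(n)$ modulo 2 but need monotone circuits of size $\Omega(n^2/\log^2n)$. That separation does not apply here, because the off-diagonal blocks of the inverse of a banded matrix have low *real* rank.

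For low real rank, Kwan, Sauermann and Zhao [14] obtained $m\times m$ matrices whose non-negative rank exceeds their rank by a factor $m^{1-O(\log\log m/\sqrt{\log m})}$. Balla [4] studied this separation through a bipartite version of the nearly orthogonal vectors of Alon and Szegedy [3], and his construction is the closest to ours. To our knowledge, the loss in the earlier separations is larger than any power of $\log m$. We obtain the factor $\Omega(m/\log^6m)$.

The paper is organized as follows. Section 2 recalls the Noda iteration. Section 3 defines M-matrix realizations and gives their basic properties. Section 4 proves the lower bound, and Section 5 proves the upper bounds. Section 6 contains examples, and Section 7 concludes.

## 2. Preliminaries and Notation

Inequalities between matrices or vectors, and quotients of vectors, are entrywise. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the 2-norm, and $\operatorname{nnz}(\cdot)$ for the number of nonzero entries. A matrix has bandwidth at most $b$ if $a_{ij}=0$ for $|i-j|>b$. The symbol $\log$ denotes the binary logarithm.

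A Z-matrix has no positive off-diagonal entry, and a nonsingular M-matrix is a monotone Z-matrix. Every nonsingular M-matrix can be written as $D(I-T)$, where $D$ is its positive diagonal, $T\ge0$ and $\rho(T)<1$ [6, Chapter 6]. The block inversion formula gives the following standard fact.

**Lemma 1.** *Let $X$ be a Z-matrix, $L$ a nonsingular M-matrix, and $P,Q\ge0$. Then $\begin{bmatrix}X&-P\\-Q&L\end{bmatrix}$ is a nonsingular M-matrix if and only if $S=X-PL^{-1}Q$ is one. In that case the leading block of its inverse is $S^{-1}$.*

Let $A$ be irreducible and monotone. Given $\mathbf x_k>0$ and $\lambda_k>\rho(A^{-1})$, a step of the Noda iteration is
$$
(\lambda_kA-I)\mathbf y_{k+1}=A\mathbf x_k,\qquad
\mathbf x_{k+1}=\frac{\mathbf y_{k+1}}{\|\mathbf y_{k+1}\|},\qquad
\lambda_{k+1}=\lambda_k-\min\Big(\frac{\mathbf x_k}{\mathbf y_{k+1}}\Big).
\tag{1}
$$
If the inner system has residual $\mathbf f_k$, the last numerator should be $\mathbf x_k+A^{-1}\mathbf f_k$. In [15], this unavailable vector is replaced by $(1-\gamma_k)\mathbf x_k$, where $\gamma_k$ is a relaxation factor.

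## 3. M-matrix realizations and some basic properties

**Definition 1.** A *realization* of a non-negative matrix $G$ is a triple $(P,L,Q)$ such that $L$ is a nonsingular M-matrix, $P,Q\ge0$ and $G=PL^{-1}Q$. Its *size* is $\operatorname{nnz}(P)+\operatorname{nnz}(L)+\operatorname{nnz}(Q)$. The least size is denoted by $s(G)$.

The order of $L$, the magnitudes of the entries and the cost of finding the triple are unrestricted. For a non-negative matrix $G$ with $n$ columns and a nonsingular M-matrix $M$ of order $n$, the triples $(G,I,I)$ and $(I,M,I)$ give
$$
s(G)\le\operatorname{nnz}(G)+2n,\qquad s(M^{-1})\le\operatorname{nnz}(M)+2n.
\tag{2}
$$
The quantity $s(G)$ is unchanged by transposition and by multiplication by a positive scalar. It does not increase when we pass to a submatrix or add zero rows and columns.

A realization of $A^{-1}$ turns (1) into an M-matrix iteration, and it makes the relaxation unnecessary.

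**Lemma 2.** *Let $(P,L,Q)$ realize $A^{-1}$, and put $\mathcal M(\lambda)=\begin{bmatrix}\lambda I&-P\\-Q&L\end{bmatrix}$. Then $\mathcal M(\lambda)$ is a nonsingular M-matrix if and only if $\lambda>\rho(A^{-1})$. For such $\lambda$, suppose that*
$$
\mathcal M(\lambda)\begin{bmatrix}\mathbf y\\\mathbf z\end{bmatrix}=\begin{bmatrix}\mathbf w\\\mathbf g\end{bmatrix},\qquad \mathbf w>0,\quad\mathbf g\ge0.
$$
*Then $\mathbf y>0$ and $\rho(A^{-1})\le\lambda-\min(\mathbf w/\mathbf y)$. If $\mathbf g=0$, then $(\lambda A-I)\mathbf y=A\mathbf w$.*

*Proof.* The first assertion follows from Lemma 1. Eliminating $\mathbf z$ gives
$$(\lambda I-A^{-1})\mathbf y=\mathbf w+PL^{-1}\mathbf g\ge\mathbf w.$$
Hence $\mathbf y\ge\mathbf w/\lambda>0$ and $A^{-1}\mathbf y\le\lambda\mathbf y-\mathbf w$. The Collatz–Wielandt bound gives the estimate for $\rho(A^{-1})$. The last assertion follows on multiplying by $A$. ∎

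**Lemma 3.** *For non-negative matrices of order $n$,*

1. $s(G_1+G_2)\le s(G_1)+s(G_2)$;
2. $s(G_1G_2)\le s(G_1)+s(G_2)+n$;
3. $s((I-G)^{-1})\le s(G)+3n$ *if* $\rho(G)<1$.

*Proof.* For 1, take $L=\operatorname{diag}(L_1,L_2)$. For 2, use
$$
G_1G_2=\begin{bmatrix}P_1&0&0\end{bmatrix}
\begin{bmatrix}L_1&-Q_1&0\\0&I&-P_2\\0&0&L_2\end{bmatrix}^{-1}
\begin{bmatrix}0\\0\\Q_2\end{bmatrix}.
$$
For 3, apply Lemma 1 with $X=I$ and select the leading block of the inverse. ∎

## 4. Lower Bound Analysis

In Section 4.1, we bound $s(H)$ from below when all large submatrices of $H$ contain a small entry. In Section 4.2, we construct such a matrix of low rank. In Section 4.3, we place its zero pattern inside the inverse of a banded monotone matrix.

### 4.1. A counting bound

The next lemma adapts the argument of Nechiporuk, Mehlhorn and Pippenger for Boolean circuits (see [8, Theorem 5]). Our version allows weights, cycles, and small entries in place of zeros.

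**Lemma 4.** *Let $H\ge0$ be $m\times m$, let $1\le k\le m$, and let $0\le m^2\delta<\theta$. Suppose that every $k\times k$ submatrix of $H$ has an entry at most $\delta$, and that $E$ entries of $H$ are at least $\theta$. Then $s(H)\ge E/k^2$.*

*Proof.* Take a realization of size $s(H)$. Since $E\le m^2$, we may assume that $s(H)\le m^2$. Then $L=D(I-T)$ has order at most $m^2$.

Form a weighted digraph with an input vertex for each column $j$ of $H$, an output vertex for each row $i$, and an internal vertex for each index of $L$. Its edges $j\to v$, $u\to v$ and $v\to i$ correspond to the nonzero weights $(D^{-1}Q)_{vj}$, $T_{vu}$ and $P_{iv}$. There are at most $s(H)$ edges. Since $H=\sum_{l\ge0}PT^lD^{-1}Q$, the entry $H_{ij}$ is the total weight of the walks from $j$ to $i$.

For an internal vertex $v$, let $a_v(j)$ be the total weight of the walks from $j$ that end at their first visit to $v$. Let $b_v(i)$ be the total weight of the walks from $v$ to $i$. The walks from $j$ to $i$ that visit $v$ have total weight
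$$a_v(j)b_v(i)\le H_{ij}.$$
Let $J_v$ and $I_v$ index $k$ largest values of $a_v$ and $b_v$, respectively. Some $(i',j')\in I_v\times J_v$ has $H_{i'j'}\le\delta$. Therefore
$$
a_v(j)b_v(i)\le a_v(j')b_v(i')\le\delta\qquad\text{whenever } j\notin J_v\text{ and } i\notin I_v.
\tag{3}
$$
For the input and output vertices, put $J_j=\{j\}$ and $I_i=\{i\}$.

Suppose that $H_{ij}\ge\theta$. By (3), the walks from $j$ to $i$ that visit an internal vertex with $j\notin J_v$ and $i\notin I_v$ have total weight at most $m^2\delta<\theta$. So some walk from $j$ to $i$ avoids all such vertices. Let $u$ be its last vertex before the output with $j\in J_u$, and let $v$ be the next vertex. Then $i\in I_v$, and we charge $(i,j)$ to the edge $u\to v$. This edge is charged only by pairs in $I_v\times J_u$. Hence $E\le k^2s(H)$. ∎

### 4.2. Nearly orthogonal sign vectors

Let $\ell\ge2$ be even, and put
$$
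d=32\ell^2,\qquad \mathcal S=\{\mathbf u\in\{-1,1\}^d:\ u_1u_2\cdots u_d=1\}.
$$
We call a subset of $\mathcal S$ *large* if it has at least $2^{d-\ell}$ elements.

The following lemma is a quantitative statement in the spirit of Frankl and Rödl [9]. Its proof follows the hypercontractive method used in [10, 12].

**Lemma 5.** *If $U,V\subseteq\mathcal S$ are large, then a fraction at least $1/(8\ell)$ of the pairs in $U\times V$ are orthogonal.*

*Proof.* Norms and inner products of functions refer to the uniform measure on $\{-1,1\}^d$. Let $f$ and $g$ be the indicator functions of $U$ and $V$, scaled to have mean 1. Let $f_j$ and $g_j$ be their homogeneous parts of degree $j$.

Let $(\mathcal Tg)(\mathbf u)$ be the average of $g$ over the sign vectors orthogonal to $\mathbf u$. The fraction in question equals $p\langle f,\mathcal Tg\rangle$, where
$$p=2^{-d}\binom d{d/2}\ge(2d)^{-1/2}=\frac1{8\ell}.$$
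It suffices to prove that $\langle f,\mathcal Tg\rangle\ge1$.

On functions of homogeneous degree $j$, the operator $\mathcal T$ is multiplication by $\mu_j$, the mean of $w_1\cdots w_j$ over the sign vectors $\mathbf w$ with sum zero. Averaging $\prod_l(1+tw_l)$ gives $\sum_j\binom dj\mu_jt^j=(1-t^2)^{d/2}$. Thus $\mu_j=0$ for odd $j$. For even $j\ge2$,
$$
\mu_j=(-1)^{j/2}\frac{\binom{d/2}{j/2}}{\binom dj},\qquad
|\mu_j|\le\binom{d/2}{j/2}^{-1}\le\Big(\frac jd\Big)^{j/2},
\tag{4}
$$
where we used $\binom dj\ge\binom{d/2}{j/2}^2$.

Since 4 divides $d$, we have $\mu_{d-j}=\mu_j$. Since $f$ and $g$ are supported on $\mathcal S$, we have $\langle f_{d-j},g_{d-j}\rangle=\langle f_j,g_j\rangle$. The degrees $0$ and $d$ each contribute 1, so
$$
\langle f,\mathcal Tg\rangle\ge2-2\sum_{2\le j\le d/2}|\mu_j|\,\|f_j\|_2\|g_j\|_2.
\tag{5}
$$

The hypercontractive inequality [19, Chapter 9] states that $\sum_j\eta^j\|f_j\|_2^2\le\|f\|_{1+\eta}^2$ for $0<\eta\le1$. As $U$ is large, $\|f\|_{1+\eta}\le2^{\ell\eta}$. For $j\le\ell$, the choice $\eta=j/\ell$ gives $\|f_j\|_2^2\le(4\ell/j)^j$, and the same holds for $g$. By (4), the term in (5) with even $j\le\ell$ is at most
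$$\Big(\frac{16\ell^2}{jd}\Big)^{j/2}\le2^{-j}.$$
These terms sum to at most $1/3$.

For $\ell<j\le d/2$, (4) gives $|\mu_j|\le\binom{d/2}{\ell/2}^{-1}\le(32\ell)^{-\ell/2}$. Also $\|f\|_2\|g\|_2\le2^\ell$. By the Cauchy–Schwarz inequality, these terms sum to at most $(8\ell)^{-\ell/2}\le1/16$. The sum in (5) is therefore less than $1/2$. ∎

We now pass to a random sample, using a selection argument of the type introduced by Kleitman and Winston [13].

**Lemma 6.** *Let $m\ge2$, and let $\ell$ be the least even integer with $2^\ell\ge8m^2$. There are $\mathbf u_1,\dots,\mathbf u_m,\mathbf v_1,\dots,\mathbf v_m\in\mathcal S$ such that*
$$H=\big[(\mathbf u_i^T\mathbf v_j)^2\big]$$
*has at least $m^2/2$ nonzero entries and has a zero in every $k\times k$ submatrix, where $k=16\ell^2$.*

*Proof.* Choose the vectors independently and uniformly from $\mathcal S$. A given pair is orthogonal with probability $2p\le2/\sqrt d<1/5$. By Markov's inequality, more than half of the entries of $H$ vanish with probability at most $2/5$.

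For a large set $V$, let $\mathcal B(V)$ consist of those $\mathbf u\in\mathcal S$ that are orthogonal to a fraction less than $1/(8\ell)$ of $V$. By Lemma 5, $\mathcal B(V)$ is not large. A uniform element of $\mathcal S$ lies in a given set that is not large with probability less than $2^{1-\ell}$.

Put $t=8\ell^2$. For $F\subseteq\{1,\dots,m\}$ with $|F|\le t$, define
$$V_F=\{\mathbf v\in\mathcal S:\ \mathbf u_i^T\mathbf v\ne0\text{ for all } i\in F\}.$$
Say that $F$ *fails* if one of the following holds:

- $V_F$ is large, and at least $t$ indices $i\notin F$ have $\mathbf u_i\in\mathcal B(V_F)$;
- $V_F$ is not large, and at least $t$ indices $j$ have $\mathbf v_j\in V_F$.

Conditionally on $(\mathbf u_i)_{i\in F}$, the failure probability is at most $(2^{1-\ell}m)^t$. There are at most $(2m)^t$ sets $F$. So some set fails with probability at most $(4m^22^{-\ell})^t\le2^{-t}$. We may therefore fix vectors such that no set fails and at least half of the entries of $H$ are nonzero.

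Suppose that $H$ has no zero in $I\times J$, where $|I|=|J|=2t$. Start with $F=\emptyset$. While $V_F$ is large and $|F|<t$, the set $I\setminus F$ has more than $t$ elements. It therefore contains an index $i$ with $\mathbf u_i\notin\mathcal B(V_F)$, and we add this index to $F$. Each addition multiplies $|V_F|$ by at most $1-1/(8\ell)$. Since
$$2^{d-1}\Big(1-\frac1{8\ell}\Big)^t\le2^{d-1}e^{-\ell}<2^{d-\ell},$$
the process ends with $|F|\le t$ and with $V_F$ not large. But $V_F$ contains $\mathbf v_j$ for all $j\in J$. So $F$ fails, which is a contradiction. ∎

The non-negative rank of a matrix is the least number of non-negative rank one matrices with that sum.

**Corollary 1.** *For every $m\ge2$, there is a non-negative $m\times m$ matrix of rank $O(\log^4m)$ and non-negative rank $\Omega(m/\log^2m)$.*

*Proof.* We have $H_{ij}=(\mathbf u_i\otimes\mathbf u_i)^T(\mathbf v_j\otimes\mathbf v_j)$, so $H$ has rank at most $d^2$. The support of a non-negative rank one summand has fewer than $k$ rows or fewer than $k$ columns. Hence it has fewer than $km$ entries, and at least $m/(2k)$ summands are needed. ∎

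### 4.3. The banded construction

**Theorem 1 (Main Theorem).** *There are absolute constants $c,C,n_0>0$ with the following property. For every $n\ge n_0$ and every $\tau>0$, there is an irreducible, symmetric positive definite, monotone matrix $A$ of order $n$ and bandwidth at most $C\log^4n$ such that*
$$s(W)\ge\frac{c\,n^2}{\log^4n}$$
*in each of the following cases:*

(a) *$W\ge0$ has the same zero pattern as $A^{-1}$. In particular, $W=A^{-1}$ is allowed.*

(b) *For some $\lambda\ge(1+\tau)\rho(A^{-1})$,*
$$n^{-1}(\lambda A-I)^{-1}\le W\le n\,(\lambda A-I)^{-1}.$$

*Proof.* Apply Lemma 6 with $m=\lfloor n/5\rfloor$, so that $\ell=O(\log n)$. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$. We call $\mathbf e$ and the vectors $\mathbf u_i,\mathbf v_j$ *labels*.

As $\mathbf w$ runs over the labels, the vectors $\mathbf w\otimes\mathbf w$ span a space of dimension $r\le d^2=1024\ell^4$. Choose $r$ labels whose tensor squares form a basis of this space, and let $\Gamma$ be the Gram matrix of that basis. Then $\Gamma$ is positive definite.

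Put $q=\lfloor n/(2r)\rfloor$ and $n'=n-qr$. For large $n$ we have $q\ge2$ and $2m<n/2\le n'\le2qr$. Form a list of $n'$ labels, consisting of the $\mathbf u_i$, the $\mathbf v_j$ and $n'-2m$ copies of $\mathbf e$. Let $X$ be the $n'\times r$ matrix whose rows are the coordinates of their tensor squares in the chosen basis. Each entry of $\Gamma$, $X\Gamma$ and $X\Gamma X^T$ then equals $(\mathbf w^T\mathbf w')^2$ for the corresponding labels $\mathbf w,\mathbf w'$.

Split $X$ into row blocks $X_1,\dots,X_q$ with at most $2r$ rows each. Let $\operatorname{diag}(D_1,\dots,D_q)$, partitioned in the same way, be the identity matrix except for one diagonal entry. That entry belongs to a copy of $\mathbf e$ and equals $1+\omega$, where $\omega=n^{10}/\tau$.

Order the $n$ unknowns as $\boldsymbol\xi=(\mathbf z_1,\mathbf y_1,\dots,\mathbf z_q,\mathbf y_q)$, where $\mathbf z_a\in\mathbb R^r$ and $\mathbf y_a$ has one component for each row of $X_a$. With $\mathbf z_0=0$, define the symmetric matrix $A$ by
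$$
\boldsymbol\xi^TA\boldsymbol\xi=\sum_{a=1}^q(\mathbf z_a-\mathbf z_{a-1})^T\Gamma^{-1}(\mathbf z_a-\mathbf z_{a-1})
+\sum_{a=1}^q(\mathbf y_a-X_a\mathbf z_a)^TD_a^{-1}(\mathbf y_a-X_a\mathbf z_a).
$$
This matrix is positive definite, and its bandwidth is less than $4r$.

To invert $A$, put $\mathbf g_a=\mathbf z_a-\mathbf z_{a-1}$ and $\mathbf h_a=\mathbf y_a-X_a\mathbf z_a$. Then $\boldsymbol\xi=S(\mathbf g,\mathbf h)$, where the nonsingular matrix $S$ is given by
$$\mathbf z_a=\mathbf g_1+\dots+\mathbf g_a,\qquad \mathbf y_a=X_a(\mathbf g_1+\dots+\mathbf g_a)+\mathbf h_a.$$
Hence $G:=A^{-1}=S\operatorname{diag}(\Gamma,\dots,\Gamma,D_1,\dots,D_q)S^T$, and its blocks are
$$
\begin{aligned}
G_{\mathbf z_a\mathbf z_{a'}}&=\min(a,a')\,\Gamma,\\
G_{\mathbf y_a\mathbf z_{a'}}&=\min(a,a')\,X_a\Gamma,\\
G_{\mathbf y_a\mathbf y_{a'}}&=\min(a,a')\,X_a\Gamma X_{a'}^T+\delta_{aa'}D_a.
\end{aligned}
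\tag{6}
$$
All of these are non-negative, so $A$ is monotone. Since $\mathbf e$ is orthogonal to no label, the symmetric matrix $G$ has a positive row. Thus $G$ and $A$ are irreducible.

Let $\widehat G$ be the $m\times m$ submatrix of $G$ whose rows and columns are the $\mathbf y$-unknowns listed for the $\mathbf u_i$ and the $\mathbf v_j$, respectively. By (6), $\widehat G$ has the zero pattern of $H$, and its nonzero entries are at least 1.

In case (a), apply Lemma 4 to the corresponding submatrix of $W$, with $\delta=0$ and with $\theta$ its least positive entry. This gives
$$
s(W)\ge\frac{m^2}{2k^2}=\frac{m^2}{512\,\ell^4}\ge\frac{c\,n^2}{\log^4n}.
\tag{7}
$$

In case (b), we use the Neumann series identity
$$\lambda(\lambda A-I)^{-1}=G+G(\lambda I-G)^{-1}G.$$
The last term is non-negative. Since $G$ is symmetric and $\rho(G)\ge\omega$,
$$\|(\lambda I-G)^{-1}\|=\frac1{\lambda-\rho(G)}\le\frac1{\tau\omega}=n^{-10}.$$
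Apart from the diagonal entry containing $\omega$, all entries of $G$ are at most $qd^2+1\le n^2$. So the rows and columns of $G$ that meet $\widehat G$ have norm at most $n^3$. It follows that the entries of $G(\lambda I-G)^{-1}G$ in the positions of $\widehat G$ lie in $[0,n^{-4}]$.

The corresponding submatrix of $\lambda W$ is therefore at most $n^{-3}$ where $H$ vanishes, and at least $n^{-1}$ elsewhere. Lemma 4 with $\delta=n^{-3}$ and $\theta=n^{-1}$ gives (7) again. ∎

Banded Cholesky factorization solves systems with these matrices in $O(n\log^8n)$ operations. Theorem 1 thus concerns the reduction to M-matrices, and not the cost of the eigenvalue problem for arbitrary algorithms.

## 5. Monotone matrices of small bandwidth

If $A$ is nonsingular with bandwidth at most $b$, then every submatrix of $A^{-1}$ lying strictly below or strictly above the diagonal has rank at most $b$. This is a consequence of the nullity theorem [20].

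We first treat non-negative matrices of low rank. The proof combines Clarkson's random sampling [21] with the idea, used for non-negative rank in [14], of enclosing columns in a cone with few generators.

**Lemma 7.** *A non-negative matrix $H$ of rank $r\ge1$, with at most $\nu$ rows and at most $\nu$ columns, satisfies $s(H)=O(r^2\nu^{2-1/r}\log(2\nu))$. The implied constant is absolute.*

*Proof.* By (2), we may assume that $\nu^{1/r}>r^2$. Write $H_{ij}=\varphi_i(\boldsymbol\xi_j)$, where the vectors $\boldsymbol\xi_j$ span $\mathbb R^r$ and the linear forms $\varphi_i$ span its dual. Put
$$h=\lceil\nu^{1/r}\rceil,\qquad\varepsilon=\frac{r\ln(2\nu)}h.$$

At most $2\nu^{r-1}$ rays are annihilated by $r-1$ independent forms $\varphi_i$. Call such a ray *bad* if more than $\varepsilon\nu$ of the forms are negative on it. Sample $h$ forms uniformly and independently. For a given bad ray, the probability that no sampled form is negative on it is at most $e^{-\varepsilon h}=(2\nu)^{-r}$. Hence some sample contains, for every bad ray, a form that is negative on it.

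Add $r$ independent forms $\varphi_i$ to this sample, and let $K$ be the cone on which all the selected forms are non-negative. Then $K$ is pointed, contains every $\boldsymbol\xi_j$, and has no bad extreme ray.

In each nonzero face $F$ of $K$, choose a nonzero vector $\mathbf p_F$ on an extreme ray. Consider the chains of faces $K=F_r\supset\dots\supset F_1$, in which each member is a facet of the preceding one. Their number is at most
$$
f:=(h+r)^{r-1}\le\nu^{1-1/r}\Big(1+\frac{r+1}{r^2}\Big)^{r-1}\le e\,\nu^{1-1/r}.
$$
Every point of $K$ is a non-negative combination of $\mathbf p_{F_1},\dots,\mathbf p_{F_r}$ for some chain. To see this, subtract the largest multiple of $\mathbf p_K$ that keeps the point in $K$, and continue in a facet containing the result. Assign each column $j$ to one such chain.

Call row $i$ *exceptional* for a chain if $\varphi_i(\mathbf p_{F_l})<0$ for some $l$. Each chain has at most $r\varepsilon\nu$ exceptional rows. We can now write $H=PQ+H'$ with three non-negative matrices:

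- $Q$ has $r$ rows for each chain, and its column $j$ contains the coefficients of $\boldsymbol\xi_j$ for the assigned chain;
- $P$ has $r$ columns for each chain, containing the values $\varphi_i(\mathbf p_{F_l})$ in the non-exceptional rows and zeros in the others;
- $H'$ keeps the entries $H_{ij}$ for which $i$ is exceptional for the chain of $j$.

Using the realization $(P,I,Q)$ of $PQ$, and (2) for $H'$, we obtain
$$s(H)\le rf\nu+rf+r\nu+r\varepsilon\nu^2+2\nu.$$
This has the stated order. ∎

**Theorem 2.** *Let $A$ be monotone, of order $n\ge2$ and bandwidth at most $b$.*

(a) *If $b\le2$, then $s(A^{-1})\le23n$.*

(b) *If $b\ge3$, then $s(A^{-1})=O(b^2n^{2-1/b}\log n)$, with an absolute implied constant.*

*Proof.* Put $G=A^{-1}$.

(a) For $1\le j<n$, let $G_j$ be the submatrix with rows $j+1,\dots,n$ and columns $1,\dots,j$. Its columns are non-negative and span a space of dimension at most two. So two of them, possibly equal, generate the cone of all of them. Let $Y_j$ consist of these two columns.

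The last column of $G_j$ is $Y_j\boldsymbol\beta_j$ for some $\boldsymbol\beta_j\ge0$. For $j<n-1$, deleting the first row of $Y_j$ gives two columns of $G_{j+1}$. These equal $Y_{j+1}T_j$ for some $2\times2$ matrix $T_j\ge0$. Given $\mathbf x\in\mathbb R^n$, define
$$\boldsymbol\zeta_1=\boldsymbol\beta_1x_1,\qquad\boldsymbol\zeta_{j+1}=T_j\boldsymbol\zeta_j+\boldsymbol\beta_{j+1}x_{j+1}.$$
By induction, $G_j(x_1,\dots,x_j)^T=Y_j\boldsymbol\zeta_j$. Thus $\sum_{l\le j}G_{j+1,l}x_l$ is the first row of $Y_j$ times $\boldsymbol\zeta_j$.

The recurrence is a linear system whose matrix is a unit lower triangular Z-matrix, and hence a nonsingular M-matrix. It realizes the strictly lower triangular part of $G$ with size at most $10n$. The strictly upper triangular part is treated by transposition, and the diagonal has a realization of size at most $3n$. Lemma 3 completes the proof.

(b) Bisect the index set recursively. This writes $G$ as its diagonal plus, at each level $l=1,\dots,\lceil\log n\rceil$, at most $2^l$ off-diagonal blocks. Each block is non-negative, has rank at most $b$, and has at most $3n2^{-l}$ rows and columns. By Lemmas 3 and 7,
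$$
s(G)\le3n+O(b^2\log n)\sum_{l\ge1}2^l\,(3n2^{-l})^{2-1/b}=O(b^2n^{2-1/b}\log n),
$$
since $1-1/b\ge2/3$. ∎

In particular, fix $K>0$. If $s(A^{-1})\ge n^2/\log^Kn$ and $n$ is large, then $n^{1/b}=O(b^2\log^{K+1}n)$. This forces $b\ge c_K\log n/\log\log n$. So the bandwidth in Theorem 1 is optimal up to the exponent of the logarithm.

## 6. Examples

**Example 1.** Let $M$ be a nonsingular M-matrix of order $n$. Its smallest singular value is computed in [15] from
$$
A=\begin{bmatrix}0&M\\M^T&0\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}0&M^{-T}\\M^{-1}&0\end{bmatrix}.
$$
By (2) and Lemma 3, $s(A^{-1})\le2\operatorname{nnz}(M)+4n$.

**Example 2.** Let $A$ be monotone, and consider a stationary iteration $\mathbf x\leftarrow T\mathbf x+R\mathbf b$ for $A\mathbf x=\mathbf b$, where $T=I-RA$. Suppose that it preserves positivity and converges, that is, $R,T\ge0$ and $\rho(T)<1$. Then $A^{-1}=(I-T)^{-1}R$, so Lemma 3 gives
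$$
s(R)+s(T)\ge s(A^{-1})-4n.
\tag{8}
$$
For the matrix of Theorem 1, the right-hand side is $\Omega(n^2/\log^4n)$. The same is true for its inner matrices $\lambda A-I$ with $\lambda\ge(1+\tau)\rho(A^{-1})$. By Lemma 3, the bound also covers iterations that apply $R$ and $T$ through sums and products of non-negative matrices and inverses of M-matrices.

**Example 3.** Suppose that a monotone matrix has the form
$$A=M_1M_2\cdots M_p-N,$$
where the $M_i$ are nonsingular M-matrices and $N\ge0$. The case $N=0$ gives the products of M-matrices. Representations of this type go back to Lorenz [17] and are a standard way to prove monotonicity for quadratic finite elements [16].

Put $\Sigma=\sum_i\operatorname{nnz}(M_i)$, $R=(M_1\cdots M_p)^{-1}$ and $T=RN$. The splitting is regular, so $\rho(T)<1$ [22]. Since $\Sigma\ge pn$, (2) and Lemma 3 give $s(R)\le4\Sigma$ and $s(T)\le4\Sigma+\operatorname{nnz}(N)+3n$. By (8),
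$$s(A^{-1})\le15\,\Sigma+\operatorname{nnz}(N).$$
Thus a sparse representation of Lorenz type always gives a sparse realization. For the matrix of Theorem 1, every such representation has $\Omega(n^2/\log^4n)$ nonzeros, whatever the number of factors.

## 7. Conclusions

We have shown that sparse monotone matrices cannot in general be converted into sparse M-matrices by adding unknowns. The conversion has linear size for pentadiagonal matrices and subquadratic size for each fixed bandwidth. At bandwidth $O(\log^4n)$ it can require $\Omega(n^2/\log^4n)$ nonzeros, even for irreducible symmetric positive definite matrices. A method that works directly with $A$, such as that of [15], therefore covers matrices for which no sparse M-matrix realization exists.

The matrices in Theorem 1 come from a random construction, and we do not have an explicit family. We also do not know whether some fixed bandwidth $b\ge3$ already forces realizations of size $n^{1+\epsilon}$ for some $\epsilon>0$.
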